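# STRONGLY CONVEX MINIMAX PROBLEMS AND THE SMALLEST ENCLOSING BALL OF FREELY ROLLING ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

We show how to minimize the maximum of $n$ strongly convex quadratic functions in $d$ variables to $R$ binary digits, using a number of linear programs polynomial in $n$, $d$, $\log\kappa$ and $\log R$. Here the quadratic parts have eigenvalues in $[1,\kappa]$, and the other coefficients are bounded by $2^R$. No nondegeneracy is assumed. Together with the recent strongly polynomial algorithm for linear programming, this yields exponentially many digits in polynomially many arithmetic operations. In particular, a polynomial-time machine with an oracle for PosSLP, the sign problem for arithmetic circuits, can decide whether given rational ellipsoids have a common point.

We apply this to the smallest ball enclosing a set of rational ellipsoids whose radii of curvature stay below the radius of that ball by a given margin. Finding an exact basis of such an instance is polynomial-time equivalent to PosSLP. It is already hard for $d+2$ unit balls, some of them stretched by a factor arbitrarily close to one. Without the curvature condition, the problem contains homogeneous second-order cone feasibility, which we do not resolve.

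## 1. Introduction

This paper is about the *miniball* of $n$ convex objects in $\mathbb R^d$, the smallest ball containing them, when $d$ is part of the input. We want the exact combinatorial answer: a *basis*, that is, an inclusion-minimal subset with the same miniball. If $f_i(x)$ is the squared distance from $x$ to the farthest point of object $i$, the center of the miniball minimizes

$$F(x)=\max_{1\le i\le n} f_i(x).\tag{1}$$

Each $f_i$ is strongly convex, and most of our work concerns (1) in general.

*Exact algorithms.* The problem is of LP-type [13], which reduces it to instances with at most $d+2$ objects. For points, these can be solved in subexponential time [10]. Fischer and Gärtner [9] treated balls. They showed that the solution is algebraic of degree two, and asked for a subexponential algorithm, which Fischer [8] later supplied. Recently, a strongly polynomial algorithm for linear programming has appeared [16] and been accelerated [12]. It extends to convex quadratic objectives over polyhedra; see the account in [7].

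Points and balls are special because their tangency conditions differ by linear terms only. For ellipsoids this cancellation fails, and even the violation test has no evident closed form. General methods for the existential theory of the reals apply, and a recent preprint [14] places that theory in the counting hierarchy.

*Approximation algorithms.* The ellipsoid method [11] spends a polynomial number of steps per digit. Exact decisions about ellipsoids can depend on exponentially many digits. One therefore wants a cost polynomial in the *logarithm* of the number of digits, as Ye [21] obtained for a single spherical constraint.

Newton-type methods have this behavior locally, even at degenerate solutions [20]. Their region of convergence, however, depends on small nonzero slacks and singular values at the solution, and these can be doubly exponentially small. Methods that keep a separate quadratic model of each $f_i$ [3, 6] must solve a quadratic instance of (1) in every step. That subproblem is the one we address.

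*Our contribution.* Theorem 3.6 solves (1) for strongly convex quadratic functions with the bound stated in the abstract. Since the dependence on $\kappa$ is logarithmic, it covers all positive definite rational input. Theorem 4.1 extends it to smooth strongly convex functions with bounded derivatives, given a sufficiently accurate starting point. Neither theorem assumes independent gradients, unique multipliers or strict complementarity.

These two theorems are reductions to linear programming. Combined with [12, 16], they give the following exact results. Recall that PosSLP asks whether an integer, built from 1 by a straight-line program over $+,-,\times$, is positive.

- Feasibility of rational polynomial inequalities of fixed degree, with a given modulus of strong convexity, is in $\mathrm P^{\mathrm{PosSLP}}$. This includes testing whether full-dimensional ellipsoids have a common point (Corollary 4.2).
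- A basis for the miniball of rational ellipsoids can be found in polynomial time with a PosSLP oracle, provided their radii of curvature are below the miniball's radius by a given margin (Theorem 4.3).
- The oracle is necessary: this restricted problem is PosSLP-hard (Theorem 5.1).

We know of no earlier polynomial bound for the first two problems, even with unit-cost arithmetic. Section 6 shows that removing the curvature condition would put homogeneous second-order cone feasibility into $\mathrm P^{\mathrm{PosSLP}}$.

The algorithm guesses an upper bound on each slack at the optimum. For a fixed suitable guess, a regularized Newton step gains many digits, except near $n^3$ critical precisions. Linear programming crosses these one digit at a time. It also refutes guesses that are too large, while lack of progress exposes guesses that are too small. Polynomially many guesses suffice.

Several ingredients have precedents. The Newton step is a weighted form of Wright's stabilized step [20]. Jumping between few critical scales is the idea behind the method of Vavasis and Ye [19]. Our slack bounds resemble the max central path of [1], and the doubling of guesses recalls Clarkson's reweighting [5].

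## 2. Basics

Norms are Euclidean unless marked otherwise, and logarithms are binary. We normalize (1) so that each $f_i(x)-\|x\|^2$ is convex. Then $F$ has a unique minimizer $x^*$, with value $v^*$, and

$$F(x)\ge v^*+\|x-x^*\|^2.\tag{2}$$

The *slack* of $f_i$ is $s_i=v^*-f_i(x^*)$. By convexity, functions of positive slack can be dropped without changing $x^*$ or $v^*$. If the $f_i$ are differentiable, there is a probability vector $\lambda^*$ with

$$\sum_i\lambda_i^*\nabla f_i(x^*)=0,\qquad \lambda_i^*s_i=0\quad\text{for all }i.\tag{3}$$

An *arithmetic operation* is one of $+,-,\times,/$ or a comparison. Besides the ellipsoid method, we use three known results.

**(A)** A linear program with real coefficients can be solved deterministically, using only the constants 0 and 1, with a number of arithmetic operations polynomial in its numbers of variables and constraints ([16]; [12, Theorem 1]).

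**(B)** A polynomial-time computation with unit-cost arithmetic on rational input can be simulated in polynomial time with a PosSLP oracle [2].

**(C)** Let a real number be defined by a first-order formula over the reals of binary length $L$, with bounded degree and a bounded number of quantifier alternations. Then it is zero or has absolute value at least $2^{-2^{\mathrm{poly}(L)}}$. This follows from quantifier elimination [17] and Cauchy's root bound.

An *ellipsoid* is a set $E=\{p\mid (p-c)^TQ^{-1}(p-c)\le1\}$ with $Q$ positive definite. Let $a$ and $b$ be its longest and shortest semiaxes, so that $a^2/b$ is its largest radius of curvature. Put $f_E(x)=\max_{p\in E}\|p-x\|^2$. Then $f_E(x)-\|x\|^2$ is a maximum of affine functions, hence convex.

We write $\mathrm{MB}(U)$ for the miniball of a set $U$ of ellipsoids. If its radius is $\rho^*$, we say that $U$ has *margin* $\omega\in(0,1/2]$ when

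$$a^2/b\le(1-\omega)\rho^*\qquad\text{for every }E\in U.$$

Each ellipsoid can then roll freely inside the miniball.

**Lemma 2.1.** *Let $y=x-c$ and $\rho=\sqrt{f_E(x)}$. For every $\theta>a^2$,*

$$f_E(x)\le\Phi(y,\theta):=\theta+\theta\,y^T(\theta I-Q)^{-1}y.$$

*If $\rho>a^2/b$, equality holds for some $\theta\in[b\rho,a\rho]$, namely the unique root in $(a^2,\infty)$ of*

$$y^TQ(\theta I-Q)^{-2}y=1.\tag{4}$$

**Proof.** The function $z\mapsto\|z-y\|^2+\theta(1-z^TQ^{-1}z)$ is strictly concave. Its maximum is $\Phi(y,\theta)$, attained at $z=-Q(\theta I-Q)^{-1}y$. This proves the inequality.

If $c+z$ is a farthest point from $x$, then $z^TQ^{-1}z=1$ and $z-y=\theta Q^{-1}z$ for some $\theta>0$. Since $1/a\le\|Q^{-1}z\|\le1/b$, we get $b\rho\le\theta\le a\rho$. For $\rho>a^2/b$ this gives $\theta>a^2$, so $z$ is the maximizer above. Equality and (4) follow. The left side of (4) is strictly decreasing in $\theta$. □

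## 3. The algorithm for quadratic functions

In this section $n\ge2$ and

$$f_i(x)=x^TH_ix+l_i^Tx+c_i,\qquad I\preceq H_i\preceq\kappa I,\qquad \|l_i\|,|c_i|\le2^R,\tag{5}$$

where $\kappa\ge1$ and $R\ge2$ are given integers. Set $K=4nd\kappa$. We write $X\lesssim Y$ if $X\le K^CY$ for an absolute constant $C$.

For an integer $k$, a point $x$ has *level* $k$ if $F(x)\le v^*+r^2$, where $r=2^{-k}$ throughout. By (2), such a point satisfies $\|x-x^*\|\le r$. From $f_i\ge c_i-\|l_i\|^2/4$ we see that the origin has level $-R$ and that $s_i\le4^R$. Our goal is level $R$.

### 3.1. *Gaining one digit*

**Lemma 3.1.** *There is a procedure $\mathsf{certify}(z,k)$ that solves two linear programs of size $\mathrm{poly}(n,d,\log\kappa)$ and either fails or returns a point of level $k$. It does not fail if $\|z-x^*\|\le2r$.*

**Proof.** We approximate squares by folding, following Ben-Tal and Nemirovski [4]. Given $t_0\in[-1,1]$, introduce variables $t_1,\dots,t_m$ with

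$$|t_j|\le t_{j+1}+2^{-j-1}\quad(0\le j<m),\qquad |t_m|\le2^{-m}.$$

Squaring and adding gives

$$t_0^2\le q:=4^{-m}+\sum_{j<m}\left(2^{-j}t_{j+1}+4^{-j-1}\right).$$

The feasible choice $t_{j+1}=|t_j|-2^{-j-1}$ achieves $q\le t_0^2+4^{-m}$.

Gaussian elimination writes each $H_i$ as $\sum_{j=1}^d w_jp_jp_j^T$ with $w_j>0$ and $\|p_j\|_1=1$. Taking traces gives $\sum_jw_j\le d^2\kappa$. Substitute $y=z+2r\delta$, $\delta\in[-1,1]^d$, into $f_i$, and replace each $(p_j^T\delta)^2$ by its own copy of $q$. With $4^m\ge16d^2\kappa$, one linear program then minimizes $F$ over the cube $\|y-z\|_\infty\le2r$, up to an error of $r^2/4$.

Let $y$ be the result. Repeat with the cube around $y$ to obtain $y'$. Return $y$ if $F(y)-F(y')\le r^2/4$, and fail otherwise.

If $\|z-x^*\|\le2r$, then $F(y)\le v^*+r^2/4$, so the test succeeds. Conversely, if the test succeeds, $F\ge F(y)-r^2/2$ on the second cube. Were $D=\|y-x^*\|$ larger than $r$, moving from $y$ towards $x^*$ by distance $r$ would lower $F$ by at least $(r/D)D^2>r^2$. Hence the second cube contains $x^*$, and $y$ has level $k$. □

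Thus $\mathsf{certify}(x,k+1)$ always advances a point $x$ of level $k$ by one level. Linear programming also bounds the slacks. Let $f(x)$ be the vector of the $f_i(x)$, and let $J$ be the matrix with rows $\nabla f_i(x)^T$.

**Lemma 3.2.** *Given $x$ of level $k$, we can use $n+1$ linear programs to find numbers $\sigma_i$ and a probability vector $\lambda$ with*

$$\sigma_i\ge s_i+r^2,\qquad \lambda_i\sigma_i\le Kr^2,\qquad \lambda_i^*\sigma_i\le Kr^2,\qquad \|J^T\lambda\|_\infty\le2\kappa r.$$

**Proof.** Let $P=\{\delta\mid\|\delta\|_\infty\le r,\ f(x)+J\delta\le F(x)\mathbf 1\}$, and put

$$\sigma_i=r^2+\max_{\delta\in P}\bigl(F(x)-f_i(x)-(J\delta)_i\bigr).$$

By convexity, $f(x)+J(x^*-x)\le f(x^*)$. Hence $x^*-x\in P$ and $\sigma_i\ge s_i+r^2$.

Choose any probability vector $\lambda$ with $\|J^T\lambda\|_\infty\le2\kappa r$ and $\lambda^Tf(x)\ge F(x)-r^2$. By (3), $\lambda^*$ is such a vector. For every such vector and every $\delta\in P$,

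$$\sum_i\lambda_i\bigl(F(x)-f_i(x)-(J\delta)_i\bigr)\le(1+2\kappa d)r^2.$$

All terms are nonnegative, which gives both product bounds. □

### 3.2. *Gaining many digits*

Fix a positive vector $\tau\in\mathbb R^n$, our *guess* for the slacks. For $0<\eta\le1$, let $W_\eta$ be the positive diagonal matrix with

$$(W_\eta^2)_{ii}=\tau_i^2/r^2+r^2/\eta^2.$$

It defines a Euclidean norm $\|\mu\|_\eta=\|W_\eta\mu\|$ on $Z=\{\mu\in\mathbb R^n\mid\mathbf 1^T\mu=0\}$. Consider the map

$$B:Z\to\mathbb R^d,\qquad B\mu=\sum_i\mu_i\nabla f_i(x^*).$$

The Newton step will work well when no singular value of $B$ is close to one. This is the case at most levels.

**Lemma 3.3.** *For each $\tau$ there is a set $\mathcal C$ of at most $n^3$ real numbers such that, for all $k$, every nonzero singular value $\beta$ of $B$ with respect to $\|\cdot\|_\eta$ at $\eta=1$ satisfies*

$$|\log\beta|\ge\operatorname{dist}(k,\mathcal C)-n.$$

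**Proof.** In a basis of $Z$ that is orthonormal in $\mathbb R^n$, let $G$ and $T$ be the matrices of the forms $\|B\mu\|^2$ and $\sum_i\tau_i^2\mu_i^2$. Neither depends on $k$. If $\beta_1\ge\dots\ge\beta_{n-1}\ge0$ are the singular values, then

$$\det(\zeta G+r^{-2}T+r^2I)=\sum_je_j\zeta^j=e_0\prod_j(1+\zeta\beta_j^2).$$

The three matrices are positive semidefinite. By the Cauchy–Binet formula,

$$e_j=\sum_{p+q=n-1-j}\pi_{pq}\,r^{2(q-p)}$$

with constants $\pi_{pq}\ge0$. Let $m_j$ be the largest term of this sum, so that $m_j\le e_j\le nm_j$. Moreover, $e_j/e_0$ lies between $\beta_1^2\cdots\beta_j^2$ and $2^{n-1}$ times this product. For $\beta_j>0$, it follows that $\beta_j^2$ is within a factor $4^n$ of $m_j/m_{j-1}$.

The values of $q-p$ in $e_j$ and in $e_{j-1}$ have opposite parity. Therefore $m_j/m_{j-1}=4^{\nu(k-k_0)}$ with $\nu$ odd, and in particular $|\nu|\ge1$. The number $k_0$ depends only on $j$ and on the two terms involved. Let $\mathcal C$ consist of all possible values of $k_0$. □

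Now let $x$ have level $k$, take $\sigma$ and $\lambda$ from Lemma 3.2, and put $H=\sum_i\lambda_iH_i$. For an integer $\ell\ge1$, set $\eta=4^{-\ell}$ and solve the following linear system for $\delta\in\mathbb R^d$ and $\mu\in Z$:

$$2H\delta+J^T(\lambda+\mu)=0,\qquad f(x)+J\delta-W_\eta^2\mu\ \perp\ Z.\tag{6}$$

Our candidate for level $k+\ell$ is $z_\ell=x+\delta$.

**Lemma 3.4.** *System (6) has a unique solution. There is an absolute constant $C_0$ such that $\|z_\ell-x^*\|\le2^{-\ell}r$ whenever*

$$s_i/4\le\tau_i\le\sigma_i\ \text{ for all }i,\qquad C_0\log K\le\ell\le\tfrac14\bigl(\operatorname{dist}(k,\mathcal C)-n\bigr).$$

**Proof.** Equip $Z$ with $\|\cdot\|_\eta$. Let $A:Z\to\mathbb R^d$ be the map $\mu\mapsto J^T\mu$, with adjoint $A^\dagger$. Put $\delta^*=x^*-x$, $\varepsilon=\delta-\delta^*$ and $\mu_0=\lambda-\lambda^*$. By (3) and Taylor expansion,

$$J^T\lambda+2H\delta^*=B\mu_0,\qquad f(x)+J\delta^*=v^*\mathbf 1-s-e,\tag{7}$$

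where $e_i=\delta^{*T}H_i\delta^*\in[0,\kappa r^2]$. Let $w\in Z$ represent the linear form $\nu\mapsto\nu^T(s+e)$ on $Z$. Then (6) is equivalent to $\mu=A^\dagger\varepsilon-w$ together with

$$(2H+AA^\dagger)\,\varepsilon=Aw-B\mu_0.\tag{8}$$

The matrix on the left is positive definite, which proves the first claim.

Under the stated conditions, we have

$$\|w\|_\eta\lesssim r,\qquad\|\mu_0\|_\eta\lesssim r/\eta,\qquad\|B\mu_0\|\lesssim r,\qquad\|A-B\|\lesssim\eta.$$

The first bound follows from $\|w\|_\eta\le\|W_\eta^{-1}(s+e)\|$ and $s_i\le4\tau_i$. The second follows from $\tau_i|\lambda_i-\lambda_i^*|\le Kr^2$. The third follows from (7) and Lemma 3.2. The fourth holds because the gradients at $x$ and $x^*$ differ by at most $2\kappa r$, while $W_\eta\succeq(r/\eta)I$.

By Lemma 3.3, $B$ has no singular value in $(\eta^2,\eta^{-2})$ for the norm defined by $W_1$. Since $W_1\preceq W_\eta\preceq W_1/\eta$, it has none in $(\eta^2,\eta^{-1})$ for the present norm. Split $\mu_0=\mu_1+\mu_2$ orthogonally, according to the large and the small singular values. Then

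$$\|\mu_1\|_\eta\le\eta\|B\mu_0\|\lesssim\eta r,\qquad\|B\mu_2\|\le\eta^2\|\mu_0\|_\eta\lesssim\eta r.$$

Thus $B\mu_0=A\mu_1+\zeta$ with $\|\zeta\|\lesssim\eta r$, and (8) becomes

$$\varepsilon=(2H+AA^\dagger)^{-1}\bigl(A(w-\mu_1)-\zeta\bigr).\tag{9}$$

The norm of $(I+AA^\dagger)^{-1}A$ is the maximum of $\beta/(1+\beta^2)$ over the singular values $\beta$ of $A$. This function is 1-Lipschitz and is at most $\eta$ at the singular values of $B$. The norm is therefore at most $\eta+\|A-B\|\lesssim\eta$. Finally,

$$(2H+AA^\dagger)^{-1}=\bigl[I+(2H+AA^\dagger)^{-1}(I-2H)\bigr](I+AA^\dagger)^{-1},$$

and the bracket has norm at most $1+\kappa$. So (9) gives $\|\varepsilon\|\le K^{C_0}4^{-\ell}r$ for an absolute constant $C_0\ge1$, and the lemma follows. □

### 3.3. *Guessing the slacks*

Lemma 3.4 needs $\tau_i$ to lie between the unknown number $s_i/4$ and the bound $\sigma_i$, which changes with the level. Changing $\tau$ changes $\mathcal C$, so we can afford only few changes.

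The procedure in Fig. 1 maintains an upper bound $u_i$ on $\log s_i$ and guesses that it can be lowered by $g_i$. It uses the parameter

$$N=\lceil C_1n^3(n+\log K+\log R)\rceil,$$

where $C_1$ is a sufficiently large absolute constant. The set $\mathcal C$ is never computed.

```
procedure minimax(f_1, ..., f_n, κ, R)
{ Returns a point of level R }
begin
    x := 0;  k := -R;  u_i := 2R and g_i := 1 for all i
    loop                                          { a phase }
        τ_i := 2^floor(u_i - g_i) for all i
        repeat N times                            { a round }
            compute σ and λ by Lemma 3.2
            if σ_i ≤ τ_i for some i then          { refutation }
                for one such i:  u_i := u_i - g_i;  g_i := 2 g_i
                start the next phase
            end
            call certify(x, k+1)
            call certify(z_ℓ, k+ℓ) for all powers of two ℓ ≤ R-k
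            (x, k) := point and level of the highest successful call
            if k = R then return x
        end
        g_i := g_i / 2 for all i                  { timeout }
    end
end minimax
```

Fig. 1. The algorithm for quadratic functions.

**Lemma 3.5.** *A phase with $\tau_i\ge s_i/4$ for all $i$ does not end in a timeout.*

**Proof.** In every completed round, $\tau_i<\sigma_i$ for all $i$. Add $-R$ and $R$ to $\mathcal C$. Put $\Delta=\operatorname{dist}(k,\mathcal C)$ and $\Delta_0=2n+16C_0\log K$.

If $\Delta\ge\Delta_0$, the power of two $\ell\in(\Delta/16,\Delta/8]$ satisfies the conditions of Lemma 3.4. By Lemma 3.1, $k$ then grows by at least $\Delta/16$. In any case, $k$ grows by at least one.

Consider the rounds starting between two consecutive members of $\mathcal C\cap[-R,R]$. There are $O(\Delta_0)$ of them with $\Delta<\Delta_0$. Each other round leaves the interval, multiplies the distance from its left end by at least $17/16$, or multiplies the distance from its right end by at most $15/16$. There are $O(\log R)$ such rounds. Summing over the $O(n^3)$ intervals, fewer than $N$ completed rounds reach level $R$. □

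**Theorem 3.6.** *For functions as in (5), procedure $\mathsf{minimax}$ returns $x$ with $F(x)\le v^*+4^{-R}$, and hence $\|x-x^*\|\le2^{-R}$. It solves $\mathrm{poly}(n,d,\log\kappa,\log R)$ linear programs, each with $\mathrm{poly}(n,d,\log\kappa)$ variables and constraints, and performs $\mathrm{poly}(n,d,\log\kappa,\log R)$ further operations.*

**Proof.** By Lemma 3.1, $x$ always has level $k$, whatever the guesses are. It remains to count the phases. Put

$$\alpha_i=\log\max\{s_i,4^{-R}\},\qquad h_i=u_i-\alpha_i+1.$$

Initially $u_i\ge\alpha_i$. A refutation at $i$ preserves this, since $2^{u_i-g_i}\ge\tau_i\ge\sigma_i\ge s_i+r^2$. So $h_i$ never increases and stays in $[1,4R+1]$. Consider the potential

$$\Psi=\log\max\{1,\ 2g_1/h_1,\dots,2g_n/h_n\},$$

which is nonnegative and initially at most one.

If $g_i\le h_i$, then $\tau_i\ge s_i/4$. By Lemma 3.5, a timeout therefore requires $g_i>h_i$ for some $i$. Every timeout thus lowers $\Psi$ by one.

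A refutation at $i$ replaces $h_i$ by $h_i'=h_i-g_i$, and the term $2g_i/h_i$ by $4g_i/h_i'$. If the new term is at most one, $\Psi$ does not increase. Otherwise $h_i/h_i'>5/4$, and the term grows by the factor $2h_i/h_i'\le(h_i/h_i')^5$. All increases of $\Psi$ together amount to at most $5n\log(4R+1)$. Hence there are $O(n\log R)$ timeouts.

Just before a refutation at $i$ we have $g_i<h_i\le4R+1$. Since $\log g_i$ is the number of refutations at $i$ minus the number of timeouts, each index is refuted $O(n\log R)$ times. This gives $O(n^2\log R)$ phases.

A round solves $O(n+\log R)$ linear programs and linear systems. The $u_i$ and $g_i$ are dyadic numbers with $O(n\log R)$ bits. All powers of two needed for $r$, $\eta$ and $\tau$ have exponents of absolute value $O(R)$ and are obtained by repeated squaring. □

## 4. Smooth functions and exact solutions

We pass to smooth functions by iterating quadratic models, as in [3, 6]. The required starting accuracy depends only on derivative bounds.

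**Theorem 4.1.** *Let each $f_i(x)-\|x\|^2$ be convex. Suppose we are given an integer $M\ge1$, a power of two $\varepsilon_0\le(36M)^{-2}$, and a point within distance $\varepsilon_0$ of $x^*$. Suppose that, within distance $\varepsilon_0$ of $x^*$, the $f_i$ are $C^3$ and their derivatives of orders $0$ to $3$ have norm at most $M$.*

*For $R\ge\log(1/\varepsilon_0)$, a point within distance $2^{-R}$ of $x^*$ can be found with $O(\log R)$ calls to $\mathsf{minimax}$, with parameters $M+1$ and $O(R)$. Each call needs the values, gradients and Hessians of the $f_i$ at one point, to accuracy $2^{-O(R)}$.*

**Proof.** Let $\|x-x^*\|\le\varepsilon\le\varepsilon_0$. Approximate the values, gradients and Hessians at $x$ to within $\varepsilon^3$, $\varepsilon^2$ and $\varepsilon$, and add $\varepsilon I$ to each Hessian. With $x$ as origin, the resulting Taylor polynomials satisfy (5) with $\kappa=M+1$ and accuracy parameter $3\log(1/\varepsilon)$.

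Within distance $\varepsilon$ of $x^*$, their maximum $\tilde F$ differs from $F$ by at most $(4M/3+7)\varepsilon^3\le9M\varepsilon^3$. By (2), $\tilde F>\tilde F(x^*)$ on the sphere of radius $5\sqrt{M\varepsilon^3}\le\varepsilon$ around $x^*$. The minimizer of the convex function $\tilde F$ lies inside this sphere. Theorem 3.6 thus yields a point within distance $6\sqrt{M\varepsilon^3}\le\varepsilon^{5/4}$ of $x^*$. Round this bound up to a power of two and repeat. □

**Corollary 4.2.** *Let $f_1,\dots,f_n$ be rational polynomials of fixed degree, given with a rational $\omega>0$ such that all $f_i(x)-\omega\|x\|^2$ are convex. Whether the inequalities $f_i(x)\le0$ have a common solution can be decided in polynomial time with a PosSLP oracle. In particular, this holds for the question whether $n$ rational ellipsoids have a common point.*

**Proof.** Divide by $\omega$, and let $L$ be the input length. Since $\|x^*\|^2\le F(0)-v^*\le\max_i\|\nabla f_i(0)\|^2/4$, we can take $M=2^{\mathrm{poly}(L)}$. By (2), the ellipsoid method finds a starting point in polynomial time. Theorem 4.1 and (A) then give $2^{\mathrm{poly}(L)}$ digits of $v^*$ in polynomially many operations. These determine its sign by (C), and (B) completes the proof. For ellipsoids, a suitable $\omega$ is computed from the input matrices. □

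**Theorem 4.3.** *Given a set $U$ of rational ellipsoids and a rational $\omega$ such that $U$ has margin $\omega$, the following can be done in polynomial time with a PosSLP oracle: compare the radius of $\mathrm{MB}(U)$ with a rational number, list the ellipsoids tangent to $\mathrm{MB}(U)$, and find a basis of $U$.*

**Proof.** Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(L)}$ in absolute value, where $L$ is the input length. The semiaxes, $\rho^*$, $\omega$ and their reciprocals are moderate, and so are the centers.

Evaluating $f_E$ is a quadratic problem with one spherical constraint, so polynomially many digits are available in polynomial time [21]. The ellipsoid method therefore gives polynomially many digits of $x^*$ and $\rho^*$. With these we discard non-tangent ellipsoids until all remaining ones satisfy $\sqrt{f_E(x^*)}\ge(1-\omega/3)\rho^*$. This does not change the miniball.

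The function $\sqrt{f_E}$ is 1-Lipschitz. Within distance $\omega\rho^*/6$ of $x^*$, it is at least $(1-\omega/2)\rho^*$. There Lemma 2.1 gives $f_E=\Phi(y,\theta)$, where the root $\theta$ of (4) is moderate and

$$\theta-a^2\ge\omega b\rho^*/2.$$

Hence $\Phi$ and the left side of (4) have moderate partial derivatives of any fixed order. At the root, the derivative of the latter in $\theta$ has absolute value

$$2y^TQ(\theta I-Q)^{-3}y\ge2/\theta.$$

By the implicit function theorem, $f_E$ is smooth there, with moderate derivatives up to order three.

The same bounds show that polynomially many bisection steps, followed by $O(\log R)$ Newton steps, give $R$ digits of $\theta$. The value, gradient and Hessian of $f_E$ are explicit rational functions of $(y,\theta)$ with moderate derivatives. So Theorem 4.1 applies with moderate $M$ and $1/\varepsilon_0$. By (A), we obtain exponentially many digits of $(\rho^*)^2$ and of the slacks in polynomially many operations. Facts (B) and (C) settle the first two tasks.

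For the third, subsets of $U$ must be kept from losing their margin. Using the approximate miniball, place two rational balls of radius at most $\omega\rho^*/8$ in the interior of $\mathrm{MB}(U)$, with centers at least $(2-\omega)\rho^*$ apart. For $V\subseteq U$, let $V'$ be $V$ together with these two balls. The radius of $\mathrm{MB}(V')$ is at least $(1-\omega/2)\rho^*$, so $V'$ has margin $\omega/2$.

Since the added balls are interior to $\mathrm{MB}(U)$, we have $\mathrm{MB}(V)=\mathrm{MB}(U)$ exactly when $\mathrm{MB}(V')$ has radius $\rho^*$. We can test this by applying (C) to the difference of the squared radii. Deleting ellipsoids one at a time, whenever the miniball is preserved, leaves a basis. □

## 5. Small cases

For balls, a violation test evaluates the sign of a number of degree two [9]. For almost round ellipsoids, it can evaluate any arithmetic circuit. Reductions from PosSLP to convex programs go back to Tarasov and Vyalyi [18]. Computing with approximate squares of tiny numbers is a device also used in [15].

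**Theorem 5.1.** *Fix a rational $\gamma\in(0,1/2]$. Finding a basis is PosSLP-hard for sets of $d+2$ rational ellipsoids in $\mathbb R^d$ with margin $1/4$, each of which is a unit ball or a unit ball stretched by $\sqrt{1+\gamma}$ in one direction. Hence the basis problem of Theorem 4.3 is polynomial-time Turing equivalent to PosSLP.*

**Proof.** Let a straight-line program of length $T$ compute $v_0=1,v_1,\dots,v_T$. Replacing its output $v$ by $2v-1$, we may assume $v_T\ne0$.

*A circuit of squares.* We build a circuit with layers $0,\dots,T$. Layer 0 is one gate of value 1. Every other gate squares an integer linear form in the preceding layer, whose coefficients have absolute sum at most 6.

Suppose layer $j$ provides linear forms with values $sv_0,\dots,sv_j$, where $s$ is a positive integer. The identity $4XY=(X+Y)^2-(X-Y)^2$ expresses each of $4s^2v_0,\dots,4s^2v_{j+1}$ as a difference of two gates in layer $j+1$. Here old values, sums and differences are treated as products with $v_0$. In the end, two gates $i_+,i_-$ of layer $T$ differ by a nonzero integer with the sign of $v_T$.

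We make layer 0 the end of a chain of $T'$ squaring gates, which starts at a *seed* gate. The number $T'=O(T)$ is chosen below. We also add 73 *dummy* gates of value zero. Number all gates $1,\dots,m$, with the seed first.

Let $w_k$ be the coefficient vector of squaring gate $k$. One dummy coefficient makes its sum zero. Its squared norm is then even and at most 72. Pairs of dummy coefficients $1,-1$ bring it to exactly 72.

*The ellipsoids.* Work in $\mathbb R^{m+1}$ with unit vectors $e_0,\dots,e_m$, and put

$$\alpha=1+\frac1{4m},\qquad\beta=\frac{\alpha^2-1}{2\alpha}\in\Bigl[\frac1{5m},\frac1{4m}\Bigr],\qquad x^\circ=\beta\sum_{k\ge1}e_k.$$

Place unit balls at $\pm e_0$ and at $\alpha e_k$, $1\le k\le m$. The point $x^\circ$ is equidistant from these centers and lies in their convex hull. It is therefore the center of the miniball, whose radius is $\rho^\circ=1+\sqrt{1+m\beta^2}<2.1$.

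For each squaring gate $k$, stretch its ball to the ellipsoid with $Q=I+\gamma w_kw_k^T/72$. Since $w_k\perp x^\circ-\alpha e_k$, Lemma 2.1 with $\theta=\rho^\circ$ shows that the miniball is unchanged.

Finally, move the seed ball to $(\alpha+\delta)e_1$, where $\delta=c_\gamma\beta^2$ for a sufficiently small rational constant $c_\gamma>0$. Let $x$ and $\rho$ be the center and radius of the new miniball. Then $|\rho-\rho^\circ|\le\delta$ and $2\le\rho\le3$.

*All objects are tangent.* Remove one object from the configuration before the move. There is a vector $h$ with $\|h\|^2\le2$ and $h^T(c-x^\circ)\ge\beta$ for all remaining centers $c$. Indeed, take $h=-e_k$ if object $k\ge1$ was removed, and $h=\mp e_0+\frac1m\sum_{k\ge1}e_k$ if the ball at $\pm e_0$ was removed. Lemma 2.1 with $\theta=\rho^\circ$ gives

$$f_E(x^\circ+th)\le(\rho^\circ)^2-2t\beta+8t^2\qquad(t\ge0)$$

for all remaining objects. With $t=\beta/8$, the radius drops by at least $\beta^2/48>2\delta$. So even after the move, removing any object shrinks the miniball. Every object is therefore tangent.

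*Tangency computes squares.* Consider a stretched ball with center $c$, and put $y=x-c$ and $u=(w_k^Ty)^2/72$. A direct calculation gives

$$\frac{\theta-1}{\theta}\bigl(\Phi(y,\theta)-\rho^2\bigr)=\|y\|^2+\frac{(\theta-\rho)^2}{\theta}+\frac{\gamma u}{\theta-1-\gamma}-(\rho-1)^2.$$

By Lemma 2.1, tangency implies

$$\|y\|^2+\psi(u)=(\rho-1)^2,\qquad\psi(u)=\min_{\theta\ge\rho}\Bigl(\frac{(\theta-\rho)^2}{\theta}+\frac{\gamma u}{\theta-1-\gamma}\Bigr).\tag{10}$$

Let $\chi=\gamma/(\rho-1-\gamma)\in[\gamma/2,1]$. We claim that

$$\max\{0,\ \chi u-4(\chi u)^2\}\le\psi(u)\le\chi u.\tag{11}$$

The upper bound comes from $\theta=\rho$. For the lower bound we may assume $\chi u\le1/4$. The minimizing $t=\theta-\rho$ is then at most one, so $\psi(u)\ge t^2/4+\chi u(1-2t)\ge\chi u-4(\chi u)^2$.

Tangency of the balls at $\pm e_0$ gives $x_0=0$ and $(\rho-1)^2=1+\|x\|^2$. Put $z=x-x^\circ$. Tangency of the other objects now gives $z_k=0$ for dummies, $0<z_1\le\delta$ for the seed, and, by (10),

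$$z_k=\frac1{2\alpha}\,\psi\bigl((w_k^Tz)^2/72\bigr)$$

for squaring gates. Set $\zeta=\chi z/(144\alpha)$. By (11), there is a constant $\Gamma$ depending only on $\gamma$ such that

$$\zeta_k\ge0,\qquad (w_k^T\zeta)^2-\Gamma(w_k^T\zeta)^4\le\zeta_k\le(w_k^T\zeta)^2.$$

For small $c_\gamma$, the initial chain thus ends in a value $\xi$ with $0<\xi\le2^{-2^{T'}}$. Divide the values $\zeta_k$ in layer $j$ by $\xi^{2^j}$, and let $\epsilon_j$ be their largest deviation from the exact gate values. Both sets of values lie in $[0,36^{2^j-1}]$. With $D=36^{2^T}$, we obtain

$$\epsilon_0=0,\qquad\epsilon_{j+1}\le2D\epsilon_j+\Gamma\xi D^4.$$

Hence $\epsilon_T\le\Gamma\xi D^4(2D)^T$, which is below $1/4$ for a suitable $T'=O(T)$. Consequently, $z_{i_+}-z_{i_-}$ is nonzero and has the sign of $v_T$.

*Reading the sign.* Take two dummies $j,j'$ and add a unit ball centered at $q=(e_{i_-}-e_{i_+}+e_j-e_{j'})/2$. As $\|q\|=1$ and $q^Tx^\circ=0$,

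$$\|q-x\|^2-(\rho-1)^2=z_{i_+}-z_{i_-}.$$

If $v_T>0$, the new ball sticks out of the miniball of the others and belongs to every basis. Otherwise it is interior and belongs to none. There are $m+3=d+2$ objects, and their radii of curvature are at most $1+\gamma\le\frac34\cdot2$. □

## 6. Dropping the curvature condition

A general ellipsoid can touch the miniball along a whole sphere of lower dimension. This is enough to encode *homogeneous second-order cone feasibility*: given a rational subspace $\mathcal L$ and a product $\mathcal K$ of cones $\{(t_i,v_i)\mid\|v_i\|\le t_i\}$, each of dimension at least two, decide whether $\mathcal L\cap\mathcal K\ne\{0\}$.

**Proposition 6.1.** *This problem reduces in polynomial time to deciding whether the unit ball $D$ is the miniball of given rational ellipsoids.*

**Proof.** We may assume $\dim\mathcal L\ge2$, and rescale so that the cones read $\|v_i\|\le\frac34t_i$. Let $A_i$ be the flat of vectors supported on block $i$ with $t_i=4/5$. Then $A_i\cap D$ generates cone $i$. Let $A_0=\{p\in\mathcal L\mid\sum_it_i=-1/2\}$. Vectors of $\mathcal K$ with $\sum_it_i=1/2$ have norm at most $5/8$. So the answer is negative if $A_0$ misses the interior of $D$.

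Otherwise, the sets $E_i=\{p\mid\|p\|^2+\operatorname{dist}(p,A_i)^2\le1\}$, $i\ge0$, are rational ellipsoids in $D$. The contact points of $E_i$ with the boundary of $D$ have convex hull $A_i\cap D$. An enclosing ball is smallest exactly when its center lies in the convex hull of all contact points. Here this means that some nonzero vector of $\mathcal K$ is a negative multiple of a point of $A_0\cap D$. By the norm bound above, this is equivalent to $\mathcal L\cap\mathcal K\ne\{0\}$. □

Whether this cone problem lies in $\mathrm P^{\mathrm{PosSLP}}$, and whether Theorem 4.3 holds without a margin, are questions we leave open.

## References

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. In *Proc. 63rd IEEE FOCS*, 2022.
2. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 38:1987–2006, 2009.
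3. M. Anitescu. A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. *SIAM J. Optim.*, 12:949–978, 2002.
4. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.
5. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.
6. N. Doikov and Yu. Nesterov. High-order optimization methods for fully composite problems. *SIAM J. Optim.*, 32:2402–2427, 2022.
7. C. S. Elder. Square-root comparison, Turnpike, and exact semidefinite feasibility. arXiv:2611.34535, 2026.
8. K. Fischer. *Smallest enclosing balls of balls: combinatorial structure & algorithms*. PhD thesis No. 16168, ETH Zürich, 2005.
9. K. Fischer and B. Gärtner. The smallest enclosing ball of balls: combinatorial structure and algorithms. *Int. J. Comput. Geom. Appl.*, 14:341–378, 2004.
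10. B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM J. Comput.*, 24:1018–1035, 1995.
11. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.
12. Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
13. J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.
14. A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
15. T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. In *Proc. 62nd IEEE FOCS*, 2021.
16. OpenAI. Preprint on strongly polynomial linear programming, 2026. Cited as described in [7, 12].
17. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, 13:255–352, 1992.
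18. S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156:2070–2078, 2008.
19. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.
20. S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11:253–275, 1998.
21. Y. Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*. Princeton University Press, 1992.
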